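# Near-Optimal Allocations in Congestion Games with Symmetric Bins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the social optimum and fair allocations in Milchtaich's congestion games, where every player uses one bin and has his own nonnegative, nondecreasing cost function. Chakrabarty, Mehta, Nagarajan and Vazirani asked whether the social optimum is hard to compute when all bins are alike, and whether it can be approximated. We answer both questions: the problem is strongly $\mathcal{NP}$-hard, and it has a polynomial time approximation scheme. Finding the minmax fair allocation is also $\mathcal{NP}$-hard, even with only three cost values. For any fixed number of types of bins, we give a quasi-polynomial time approximation scheme for the social optimum and a polynomial time algorithm for the minmax cost.

**Categories and Subject Descriptors**

F.2.2 [**Theory of Computation**]: Nonnumerical Algorithms and Problems

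**Keywords**

Congestion games, Social optimum, Fairness, Approximation schemes

## 1. INTRODUCTION

In the congestion games of Milchtaich [15], each of $n$ players uses one of $k$ resources, or *bins*. What he pays depends on who he is, on the bin, and on the number of players in it. Chakrabarty, Mehta, Nagarajan and Vazirani [7] asked what a central planner can achieve in this model. They proved that with unrestricted bins, neither the total cost nor the largest cost can be approximated within any factor unless $\mathcal P=\mathcal{NP}$.

This directs attention to *symmetric bins*: identical servers or channels, shared by users who differ in how much they suffer from crowding. For this case, [7] finds the social optimum if the cost matrix is anti-Monge, and the fair allocation if its entries are distinct. Its authors expected the social optimum to be hard for general matrices, and proposed looking for approximation algorithms.

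The usual rounding methods do not apply. A cost may jump from $0$ to $\infty$ when one player joins a bin, so congestions cannot be rounded. One extra bin may lower the optimum from $\infty$ to $0$. Once the bin sizes are known the problem is a matching, but there are superpolynomially many choices of sizes.

Our approach is to round in a different metric. We put a price on every congestion level, and measure the distance between two levels by the total price between them. A fixed point argument yields prices and a near-optimal solution in which every player can be rounded, in this metric, by a small fraction of what he pays. We never compute these prices. Their existence shows that a dynamic program, which makes no reference to them, finds a near-optimal allocation.

REMARK: All our guarantees use only the given bins, and charge every player his cost at his true congestion.

### Our Results

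- With symmetric bins and arbitrary nonnegative nondecreasing costs, the social optimum can be approximated within $1+\varepsilon$ in polynomial time, for every fixed $\varepsilon>0$. (Section 3)
- With $q$ types of bins, the same guarantee is obtained in time $n^{O(q\log(n/\varepsilon)/\varepsilon)}$. The time is polynomial if $q$, $\varepsilon$ and the number of distinct cost values are fixed. The minmax cost can be found exactly in time $n^{O(q)}$. Both approximation schemes extend to sums that give more weight to the players who pay more. (Section 4)
- With symmetric bins and three cost values, the social optimum is strongly $\mathcal{NP}$-hard. So there is no fully polynomial scheme unless $\mathcal P=\mathcal{NP}$. The fair allocation is $\mathcal{NP}$-hard to find, and even to approximate coordinate-wise within a constant factor. (Section 5)

### Related Work

Blumrosen and Dobzinski [6] approximate the maximum total *payoff* in congestion games. Such guarantees do not transfer to total cost. Meyers and Schulz [14] classify cost minimization when the cost functions are not player-specific. We know of no earlier approximation guarantee for the total cost with symmetric bins and arbitrary nondecreasing costs.

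The model reappears in coalition formation. Darmann et al. [10] study players who approve or disapprove of each group size. They prove hardness for identical activities when preferences need not be monotone. For decreasing preferences they solve the case of one type of activity, and leave open a small number of types. Section 4.2 solves that case. Constantinescu et al. [9] minimize the largest cost for single-peaked preferences over group sizes. They also minimize the total cost when it comes from a common function with additional structure.

We reduce our problem to covering a line by intervals, where the demand is itself a decision. The closest results are the approximation schemes of Li et al. [13] and Alimi et al. [1] for partial and maximum interval multicover, which count the chosen intervals. The latter paper also proves $\mathcal{NP}$-hardness. Our intervals have costs of widely different magnitudes, and our demands must arise from bin sizes.

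We borrow several tools. Cutting cost functions into geometric classes is standard in scheduling [5, 2]. The randomly shifted dissection is Arora's [3]. Our fixed point argument follows the pattern of Arrow and Debreu [4], and the treatment of weighted sums follows Chakrabarty and Swamy [8]. The new ingredient is an equilibrium with a safety margin, whose prices serve as the geometry for the dissection.

### Notations and Problem Statement

Write $[n]=\{1,\dots,n\}$, and assume $n\ge2$. There are $q$ types of bins, with $k_\tau\le n$ bins of type $\tau$. In a bin of type $\tau$ holding $l$ players, player $i$ pays $c_{i,\tau}(l)\in\mathbb Q_{\ge0}\cup\{\infty\}$. These functions are nondecreasing and are given as tables. The bins are *symmetric* if $q=1$, and we then drop $\tau$.

An *allocation* places every player in a bin. Its *cost vector* $C[1]\ge\dots\ge C[n]$ lists what the players pay. The *social optimum* $OPT$ is the least value of $\sum_iC[i]$, and the *minmax cost* is the least value of $C[1]$. An allocation is *fair* if its cost vector is lexicographically least. Running times omit a factor polynomial in the input length.

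## 2. CAPS, PROFILES AND PRICES

### 2.1 Caps and Profiles

We first normalize the costs. Let $0<\varepsilon\le1/16$ and assume $OPT<\infty$. Guess the largest cost $\Gamma$ paid in a social optimum by trying every table entry, and replace all larger entries by $\infty$. If $\Gamma=0$, replace the zeros by ones; every allocation of finite cost is then optimal. Otherwise raise all entries below $\varepsilon\Gamma/n$ to this value, which adds at most $\varepsilon\,OPT$ to the optimum. After scaling, **all finite costs lie in $[1,n/\varepsilon]$**. Both approximation schemes assume this.

Given bin sizes $n_1,\dots,n_k\ge0$ with sum at most $n$, their *profile* is
$$D(x)=\sum_{j:\,n_j\ge x}n_j,\qquad x\in[n].$$
Profiles are paths in a small graph. The *profile graph* has vertices $(x,d,j)$ with $0\le x,d\le n$ and $0\le j\le k$, and we call $x$ the *layer*. The vertex says that $d$ players remain for bins of size above $x$, and that $j$ bins are available. For each $a\ge0$ there is an arc from $(x-1,d,j)$ to $(x,d-ax,j-a)$, if that vertex exists. Its *demand* is $d$. Call the vertices $(n,0,j)$ *final*. The profiles with $D(1)=d$ are exactly the demand sequences of the paths from $(0,d,k)$ to a final vertex.

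Think of each type $\tau$ as a line with points $1,\dots,n$. A *cap* for player $i$ is a pair $(\tau,u)$ with $u\in[n]$. It costs $c_{i,\tau}(u)$ and covers the points $1,\dots,u$ of line $\tau$.

**Lemma 2.1.** *$OPT$ is the least cost of choosing one cap per player, and profiles $D_\tau$ with $\sum_\tau D_\tau(1)=n$, such that each point $x$ of each line $\tau$ is covered at least $D_\tau(x)$ times. Any such choice can be turned into an allocation of no greater cost in polynomial time.*

**Proof:** An allocation gives such a choice, with each player's type and congestion as his cap. Conversely, in any such choice exactly $D_\tau(1)$ players have caps on line $\tau$. Sort them by decreasing cap and fill the bins of this type in decreasing order of size. A player placed in a bin of size $l$ is among the first $D_\tau(l)$ players, so his cap is at least $l$. ■

We need a slightly more general setting. A *covering instance* consists of $q$ lines, an integer demand $D(v)$ at every point $v$, and a set of *agents*. Agent $p$ has a *start* $z_p\in[n+1]$ and a finite list of *options*. An option $o$ is an interval $[z_p,u]$ on one line, and has a finite cost $c(o)\ge0$. The value $u=z_p-1$ gives an empty option. We require that either $q=1$ or all starts equal $1$. A *selection* picks one option per agent.

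**Lemma 2.2.** *For a covering instance, the following polyhedron is integral:*
$$\lambda,d\ge0,\qquad \sum_o\lambda_{p,o}=1\quad\forall p,\qquad \sum_{p}\sum_{o\ni v}\lambda_{p,o}+d_v\ge D(v)\quad\forall v.$$
*In particular, a cheapest selection covering $D$ can be found in polynomial time, if there is one.*

**Proof:** The incidence matrix of the union of two laminar families is totally unimodular [16]. It stays so when rows are negated or signed unit columns are added. The agents' equations form one laminar family on the variables $\lambda$. If all starts are $1$, the point constraints form a second. If $q=1$, use the equations to rewrite the cover of $x$ as
$$|\{p:z_p\le x\}|-\sum_{p}\ \sum_{o=[z_p,u]:\ u<x}\lambda_{p,o}.$$
These sets of variables form a chain. For the last statement, optimize over the face $d=0$. ■

### 2.2 Prices

Let $y(v)\ge0$ be prices on the points, and let $y(o)$ be the total price of the points in $o$. The *profit* of $o$ is $y(o)-c(o)$. A *best response* of an agent is an option of maximum profit. On each line put
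$$Y(x)=y(1)+\dots+y(x),\qquad \pi(x)=\tfrac12\big(Y(x-1)+Y(x)\big).$$
Thus $x$ occupies a segment of length $y(x)$ on a *price axis*, and $\pi(x)$ is the midpoint of that segment.

Suppose that empty options cost $0$ and the others have positive cost. Let $\mu_p$ be the least cost of a nonempty option of $p$, and fix $0<\delta\le1/16$. A nonempty option $o=[z_p,u]$ *safely covers* a point $x$ of its line if
$$\pi(x)<Y(u)-\delta c(o)\qquad\text{and, when }z_p>1,\qquad \pi(x)>Y(z_p-1)+\delta\mu_p .$$
Such a point belongs to $o$. The next lemma says that, for suitable prices, safety is nearly free.

**Lemma 2.3.** *Suppose a selection of cost $\gamma>0$ covers $D$. Then there are prices $y(v)\in[0,3\gamma]$ and a selection such that*

*(a) every selected option is a best response;*

*(b) every point $v$ is safely covered at least $D(v)$ times;*

*(c) the cost is at most $\gamma/(1-8\delta)$.*

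**Proof:** We first make safety continuous in the prices. Let $\psi(t)=\min\{1,\max\{0,t-1\}\}$. For a nonempty option $o=[z_p,u]$ and a point $x$ of its line, put
$$\varphi_o(x)=\psi\Big(\frac{Y(u)-\pi(x)}{\delta c(o)}\Big)\,\psi\Big(\frac{\pi(x)-Y(z_p-1)}{\delta\mu_p}\Big),$$
omitting the second factor if $z_p=1$. In all other cases put $\varphi_o(v)=0$. Then $\varphi_o(v)\in[0,1]$ is continuous in $y$, and is positive only if $o$ safely covers $v$.

Let $x$ be the first point of $o$, if any, where the first factor is below $1$. The points of $o$ from $x$ onwards have total price
$$Y(u)-Y(x-1)\le2\big(Y(u)-\pi(x)\big)<4\delta c(o).$$
The symmetric bound holds for the second factor, since $\mu_p\le c(o)$. Hence
$$y(o)\le\sum_vy(v)\varphi_o(v)+8\delta c(o).\tag{1}$$

Let $\lambda$ give every agent a probability distribution on his options. Let $c(\lambda)$ be its expected total cost, and let $\sigma(v)=\sum_{p,o}\lambda_{p,o}\varphi_o(v)$. Restrict the prices to $[0,3\gamma]$. Map $(y,\lambda)$ to the set of pairs $(y',\lambda')$ such that

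- $y'$ maximizes $\sum_vy'(v)\,(D(v)-\sigma(v))$, and
- $\lambda'$ is supported on best responses to $y$.

This correspondence acts on a nonempty compact convex set. It has a closed graph and nonempty convex values. By Kakutani's theorem [12] it has a fixed point $(y,\lambda)$. With $d_v=\max\{0,D(v)-\sigma(v)\}$, the first condition gives
$$\sum_vy(v)\,(D(v)-\sigma(v))=3\gamma\sum_vd_v.\tag{2}$$

The given selection has total profit at least $\sum_vy(v)D(v)-\gamma$, and $\lambda$ earns at least as much. By (1), $\lambda$ earns at most $\sum_vy(v)\sigma(v)-(1-8\delta)c(\lambda)$. Together with (2), this gives $(1-8\delta)c(\lambda)+3\gamma\sum_vd_v\le\gamma$. Therefore
$$c(\lambda)+3\gamma\sum_vd_v\le\frac{\gamma}{1-8\delta}\le2\gamma.\tag{3}$$

Now freeze $y$. Keep only the options in the support of $\lambda$, and shrink each to the set of points it safely covers, without changing its cost. The nonempty shrunken options of one agent are intervals with a common start, which is $1$ if $z_p=1$. So this is again a covering instance, and $(\lambda,d)$ lies in its polyhedron. By Lemma 2.2, some integral point of the polyhedron also satisfies (3). That point must have $d=0$, and it is the required selection. ■

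## 3. SYMMETRIC BINS

In this section $q=1$. We cut the cost functions into pieces, describe a dynamic program on the pieces, and then use prices to bound its value.

### 3.1 Pieces

Let $\kappa=\lceil1/\varepsilon\rceil$ and $K=2^\kappa$. For an *offset* $j\in[\kappa]$ put $B_s=2^{-j}K^s$. Let $S$ be the least integer with $B_S\ge n/\varepsilon$.

For a player $i$ and $s\in[S]$, the set $\{x:B_{s-1}<c_i(x)\le B_s\}$ is an interval. If it is nonempty, we call it a *piece* $p$ of *class* $s$. We denote the interval by $I_p=[z_p,w_p]$, and the restriction of $c_i$ to it by $c_p$.

Treat each piece as an agent. It can be left *unbought* at no cost, or be *bought up to* $u\in I_p$, covering $[z_p,u]$ at cost $c_p(u)$. Call a selection *feasible* if it covers some profile with $D(1)=n$.

**Lemma 3.1.** *A feasible selection, with its profile, gives an allocation of no greater cost. For some offset there is a feasible selection of cost at most $(1+2/\kappa)OPT$.*

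**Proof:** Give each player, as his cap, the last point covered by any of his pieces. His pieces are disjoint, so the caps cover every point at least as often as the selection does. Since $D(1)=n$, everyone gets a cap. Now apply Lemma 2.1.

Conversely, take optimal caps. For a player whose cap costs $c$, buy the piece containing the cap up to that point, and buy his earlier pieces in full. The extra cost is at most the sum of those $B_s$, $s\ge1$, that are below $c$. Summed over all offsets, this is a sum of distinct powers of two below $c$, so it is less than $2c$. Average over the offsets. ■

### 3.2 The Dynamic Program

Write $(a,b]=\{a+1,\dots,b\}$. For $0\le e\le n$, *cut* $e$ lies between the points $e$ and $e+1$. Piece $p$ *crosses* it if $z_p\le e<w_p$.

We want to solve the two sides of a cut separately. A short piece can be bought once on each side. A long piece crosses too many cuts for this, so we commit to buying it and postpone the payment. To tell them apart, every cut $e$ is given a *window* $W_e$, a possibly empty interval of points. A piece crossing $e$ is *split* at $e$ if $I_p\subseteq W_e$. Otherwise it is *carried* across $e$.

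The *local problem* of class $s$ on a block $J=(a,b]$ concerns the pieces of class $s$ that meet $J$. Its rules are as follows.

- A piece carried across $b$ covers $I_p\cap J$ and pays nothing.
- Any other piece may pick $u\in I_p\cap J$. It then covers $I_p\cap(a,u]$ and pays $c_p(u)$.
- Instead of picking a point, it may decline and cover nothing. It then pays $c_p(a)$ if it is carried across $a$, and nothing otherwise.

For an integer function $g$, let $\Phi_s(J,W_a,W_b,g)$ be the least total payment that covers each $x\in J$ at least $g(x)$ times, or $\infty$ if this is impossible. By Lemma 2.2 it can be computed in polynomial time.

Call a function from an interval to $\{0,\dots,n\}$ *simple* if the interval can be divided into at most $K^4$ subintervals on which the function is constant. A *plan* consists of

- partitions $\mathcal P_S,\dots,\mathcal P_1$ of $[n]$ into intervals, called blocks, with $\mathcal P_{s-1}$ refining $\mathcal P_s$;
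- a window for every cut;
- functions $G_S,\dots,G_1$ on $[n]$, with $G_s$ simple on each block of $\mathcal P_s$;
- a profile $D\le G_1$ with $D(1)=n$.

Think of $G_s$ as the cover promised by the classes $s$ and above, and put $G_{S+1}=0$. The cost of the plan is
$$\sum_{s=1}^S\ \sum_{J=(a,b]\in\mathcal P_s}\Phi_s(J,W_a,W_b,\,G_s-G_{s+1}).$$

**Lemma 3.2.** *A plan of finite cost gives a feasible selection of no greater cost.*

**Proof:** Solve all the local problems. Every payment of a piece $p$ has the form $c_p(u)$, for a point $u$ named by the rules. Buy $p$ up to the largest such point, and leave it unbought if it never pays. This costs no more than the plan.

Suppose $p$ covers $x$ in the local problem on $(a,b]$. If $p$ is not carried across $b$, it pays there for some $u\ge x$. Otherwise, consider the first later block $(a',b']$ of its class such that $p$ is not carried across $b'$. Then $p$ is carried across $a'$, so it pays in that block for some $u\ge a'\ge x$. In both cases $p$ covers $x$ in the selection. Hence $x$ is covered at least
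$$\sum_s\big(G_s(x)-G_{s+1}(x)\big)=G_1(x)\ge D(x)$$
times. ■

**Lemma 3.3.** *A cheapest plan can be found in time $n^{O(K^4)}$.*

**Proof:** A *boundary* is a triple $\alpha=(a,W_a,v_a)$ consisting of a cut, a window, and a vertex in layer $a$ of the profile graph. Take boundaries $\alpha,\beta$ at cuts $a<b$, and a simple function $G$ on $(a,b]$. Let $T_s[\alpha,\beta,G]$ be the least cost of the part of a plan that concerns $(a,b]$ and the classes $1,\dots,s$, given these boundaries and given $G_{s+1}=G$.

The entry $T_0[\alpha,\beta,G]$ is $0$ if some path from $v_a$ to $v_b$ has demand at most $G(x)$ at every $x$, and is $\infty$ otherwise. For $s\ge1$, either $(a,b]$ is one block of $\mathcal P_s$, or $\mathcal P_s$ has a cut inside it. So $T_s[\alpha,\beta,G]$ is the smaller of
$$\min_{G'}\ \big\{\Phi_s((a,b],W_a,W_b,G'-G)+T_{s-1}[\alpha,\beta,G']\big\}$$
and
$$\min_\eta\ \big\{T_s[\alpha,\eta,G]+T_s[\eta,\beta,G]\big\}.$$
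Here $G'$ ranges over the simple functions on $(a,b]$, and $\eta$ over the boundaries strictly between $a$ and $b$. In the second expression $G$ is restricted to each side, where it is still simple. A window is chosen when its cut first appears, and is then shared by both sides and by all lower classes.

The answer is the least $T_S[\alpha,\beta,0]$ with $\alpha=(0,\emptyset,(0,n,k))$ and $\beta=(n,\emptyset,v)$, where $v$ is final. There are $n^{O(1)}$ boundaries and $n^{O(K^4)}$ simple functions. ■

### 3.3 A Cheap Plan Exists

**Lemma 3.4.** *If there is a feasible selection of cost $\gamma$, there is a plan of cost at most $\gamma\,(1+5/K)/(1-8/K)$.*

**Proof:** Let $D$ be the profile covered by the selection. Apply Lemma 2.3 to the pieces with $\delta=1/K$, and work with the resulting prices and selection. If $p$ is bought, let $u_p$ be the point up to which it is bought. No piece prefers being bought in full to its selected option. So for $p$ of class $s$,
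$$Y(w_p)-Y(z_p-1)\le B_s\quad\text{if $p$ is unbought},\tag{4}$$
$$Y(w_p)-Y(u_p)\le B_s\quad\text{if $p$ is bought}.\tag{5}$$

*The partitions.* Choose $\theta$ uniformly in $[0,B_{S+2})$. For $t\le S+2$, the *$t$-grid* is the set $\theta+B_t\mathbb Z$ on the price axis. A *$t$-cell* is a nonempty set of the form $\{x:\xi\le\pi(x)<\xi+B_t\}$, with $\xi$ in the $t$-grid. Cells are intervals, and a $t$-cell is a union of at most $K$ of the $(t-1)$-cells. Let $\mathcal P_s$ consist of the $(s+2)$-cells.

*The functions.* Let $g_s(x)$ be the number of selected options of class $s$ that contain the whole $(s-2)$-cell of $x$. Put $G_s=g_s+\dots+g_S$. Since a player's pieces are disjoint, $G_s\le n$. Also $G_s$ is constant on $(s-2)$-cells, so it is simple on each block of $\mathcal P_s$.

Suppose an option of class $s$ safely covers $x$. Its safety margins exceed $\delta B_{s-1}=B_{s-2}$. So every $x'$ in the $(s-2)$-cell of $x$ has $\pi(x')<Y(u_p)$, and also $\pi(x')>Y(z_p-1)$ if $z_p>1$. This forces $z_p\le x'\le u_p$, so the option is counted in $g_s(x)$. By Lemma 2.3(b), $G_1\ge D$.

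*The windows.* Consider a cut $e$ between two blocks of $\mathcal P_1$. Its *level* is the largest $t\le S+2$ such that $e$ and $e+1$ lie in different $t$-cells. Choose a point $\xi_e$ of that $t$-grid in $(\pi(e),\pi(e+1)]$, and put
$$W_e=\{x:|\pi(x)-\xi_e|\le B_{t-2}\}.$$
All other windows are empty. A cut between blocks of $\mathcal P_s$ has level at least $s+2$, so its window has radius at least $B_s$.

*The cost.* We exhibit solutions of the local problems. In a block $(a,b]$, a piece that is not carried across $b$ picks $\min\{u_p,b\}$ if it is bought and $u_p>a$. Otherwise it declines. Within the block, every piece covers at least what it covers in the selection. So the requirement $g_s$ is met. It remains to bound the payments of a piece $p$ of class $s$.

Suppose $p$ is unbought. If it crosses a cut $e$ of $\mathcal P_s$, then $\xi_e\in(\pi(z_p),\pi(w_p)]$, and (4) gives $I_p\subseteq W_e$. So $p$ is never carried, and it pays nothing.

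Suppose $p$ is bought. It pays only in the block containing $w_p$ and in blocks at whose right end it is split. Each payment is at most $B_s$.

Let $\ell=\pi(w_p)-\pi(z_p)$. A split at a cut $e$ of level $t$ requires $\ell\le2B_{t-2}$. It also puts the $t$-grid point $\xi_e$ in $(\pi(z_p),\pi(w_p)]$, and different cuts give different points. The expected number of $t$-grid points in that interval is $\ell/B_t$. So the expected number of splits is at most
$$\sum_{t:\ B_t\ge K^2\ell/2}\frac{\ell}{B_t}\le\frac4{K^2}.$$

Let $(a,b]$ be the block containing $w_p$. If $a\le u_p$, then $p$ pays at most $c_p(u_p)$ there. If $a>u_p$, the $(s+2)$-grid meets $(\pi(u_p+1),\pi(w_p)]$. By (5) this interval has length at most $B_s$, so this happens with probability at most $1/K^2$.

The expected total payment of $p$ is therefore at most
$$c_p(u_p)+\frac{5B_s}{K^2}=c_p(u_p)+\frac{5B_{s-1}}K\le\Big(1+\frac5K\Big)c_p(u_p).$$
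Sum over the pieces and use Lemma 2.3(c). Some $\theta$ does at least as well as the expectation. ■

The algorithm tries every guess $\Gamma$ and every offset, finds a cheapest plan, and converts it into an allocation. By the four lemmas, the best of these allocations costs at most
$$(1+\varepsilon)\Big(1+\frac2\kappa\Big)\frac{1+5/K}{1-8/K}\,OPT=(1+O(\varepsilon))\,OPT.$$
Rescaling $\varepsilon$ gives our main result.

**Theorem 3.5.** *With symmetric bins and arbitrary nonnegative nondecreasing costs, an allocation of total cost at most $(1+\varepsilon)OPT$ can be found deterministically in time $n^{2^{O(1/\varepsilon)}}$.*

## 4. FEW TYPES OF BINS

With several types, a player can no longer be cut into independent pieces, because they might choose different lines. However, Lemma 2.3 places all the lines on one price axis. We sweep this axis, and assign each player when the sweep has roughly reached his profit.

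### 4.1 Social Optimum

Let $\delta$ be the largest power of two not exceeding $\varepsilon$. Call $j\ge0$ a *scale* if some finite cost lies in $(2^{j-1},2^j]$. The number $L$ of scales is $O(\log(n/\varepsilon))$. It is also at most the number of distinct entries in the original tables.

Put $\Delta_j=\delta2^{j-1}$. A *time* is a nonnegative multiple of $\Delta_0$. Let $\Omega$ be the first time above $3n^3/\varepsilon$. For a time $g$, let $f_j(g)$ be the first multiple of $\Delta_j$ that is at least $g+2^j$.

The *horizon* $H(g)$ consists of $g$ and, for each scale $j$, the multiples of $\Delta_j$ in $[g,f_j(g)]$. It has $O(L/\delta)$ elements, and
$$H(g)\setminus\{g\}\subseteq H(g+\Delta_0).\tag{6}$$

A *clock* gives each type a nondecreasing map $e_\tau$ from times to $[n+1]$, with $e_\tau(0)=1$ and $e_\tau(g)=n+1$ for $g\ge\Omega$. Put $c_{i,\tau}(n+1)=\infty$. Player $i$ *waits* at time $g$ if
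$$c_{i,\tau}\big(e_\tau(f_j(g))\big)\le2^j\quad\text{for some type $\tau$ and some scale $j$}.$$
This depends only on the clock values on $H(g)$. A player who waits at $g$ also waits at all earlier times, and nobody waits at $\Omega$. Let $g_i$ be the first time at which $i$ does not wait.

A *schedule* consists of a clock, profiles $D_\tau$ with $\sum_\tau D_\tau(1)=n$, and for every player $i$ a *ticket* $(\tau,g')$ with $g'\in H(g_i)$. The ticket stands for the cap $(\tau,e_\tau(g'))$. These caps must have finite cost and cover the profiles. The cost of the schedule is the total cost of the caps.

**Lemma 4.1.** *There is a schedule of cost at most $OPT/(1-8\delta)$.*

**Proof:** Apply Lemma 2.3 to the optimal profiles, with the players as agents and their caps of finite cost as options. Since $OPT\le n^2/\varepsilon$, every line has total price below $\Omega$. Let $e_\tau(g)$ be the least $u\in[n]$ with $Y_\tau(u)\ge g$, or $n+1$ if there is none. This is a clock.

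Suppose player $i$ selects the cap $(\tau,u)$, of cost $c\in(2^{j-1},2^j]$. Give him the ticket $(\tau,g')$, where $g'$ is $Y_\tau(u)$ rounded down to a multiple of $\Delta_j$. Then $e_\tau(g')\le u$, so the ticket costs at most $c$. If the cap safely covers $x$, then
$$Y_\tau(x-1)\le\pi_\tau(x)<Y_\tau(u)-\delta c<g'.$$
Hence $x\le e_\tau(g')$, and the tickets cover the profiles.

It remains to check that $g'\in H(g_i)$. The player does not wait at $g_i$, so $e_\tau(f_j(g_i))>u$. This gives $g'\le Y_\tau(u)<f_j(g_i)$. If $g_i=0$ we are done. Otherwise he waits at $g_i-\Delta_0$, so he has an option of profit at least $g_i-\Delta_0$. His cap is a best response and $c\ge1$, so
$$g'>Y_\tau(u)-\Delta_j\ge g_i-\Delta_0+c-\Delta_j\ge g_i.\qquad■$$

**Lemma 4.2.** *A cheapest schedule can be found in time $n^{O(qL/\varepsilon)}$.*

**Proof:** We find a shortest path through the times $0,\Delta_0,\dots,\Omega$. A state at time $g$ records the following for every type $\tau$:

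- the values of $e_\tau$ on $H(g)$;
- for each $g'\in H(g)$, the *count* of tickets $(\tau,g')$ held by players with $g_i\le g$;
- the total number $r_\tau$ of tickets $(\tau,g')$ with $g'>g$, whether already issued or not;
- a vertex of the profile graph of type $\tau$, in layer $\min\{e_\tau(g),n\}$.

A step from $g$ to $g^+=g+\Delta_0$ is allowed if these conditions hold for every $\tau$.

1. The clock values agree on $H(g)\cap H(g^+)$, and $e_\tau(g)\le e_\tau(g^+)$.
2. No count on $H(g^+)$ decreases. A time entering the horizon has old count $0$.
3. The number $r_\tau$ drops by the new count of $(\tau,g^+)$.
4. The two profile vertices are joined by a path whose demands are at most the old $r_\tau$.

The two states determine which players wait at $g$ but not at $g^+$. The length of the step is the cost of a cheapest perfect matching between these players and the new tickets, or $\infty$ if there is none.

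At time $0$ we require $e_\tau(0)=1$, and we pay for matching the players who do not wait to the counted tickets. Let $n_\tau$ be $r_\tau$ plus the count of $(\tau,0)$. We require that $\sum_\tau n_\tau=n$, and that the profile vertex is a successor of $(0,n_\tau,k_\tau)$. At time $\Omega$ we require clock values $n+1$, all $r_\tau=0$, and final vertices.

Every schedule gives a path of no greater length. Conversely, take a path of finite length. By (6) and condition 1 it defines a clock, so every player is matched exactly once, at time $g_i$. Condition 3 and the final state ensure that $r_\tau$ has its intended meaning. A point $x$ with $e_\tau(g)<x\le e_\tau(g^+)$ is covered by exactly the tickets of type $\tau$ later than $g$. So condition 4 says that the profiles are covered, and the path gives a schedule of the same cost.

There are $(n+1)^{O(qL/\delta)}$ states at each time, and $O(n^3/\varepsilon^2)$ times. ■

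Together with Lemma 2.1, and after rescaling $\varepsilon$, this proves the following.

**Theorem 4.3.** *With $q$ types of bins, an allocation of total cost at most $(1+\varepsilon)OPT$ can be found in time $n^{O(q\log(n/\varepsilon)/\varepsilon)}$. If the costs take at most $L$ distinct values, time $n^{O(qL/\varepsilon)}$ suffices.*

### 4.2 Fair Allocations

**Corollary 1.** *With $q$ types of bins, the minmax cost can be found exactly in time $n^{O(q)}$.*

**Proof:** For each table entry $\Gamma$, replace the entries up to $\Gamma$ by $1$ and the others by $\infty$. Theorem 4.3, with a fixed $\varepsilon$, finds an allocation of finite cost whenever one exists. Return the least $\Gamma$ for which it does. ■

This also settles the case of [10] mentioned in the introduction, where as few players as possible are to be left without an acceptable activity. Add one bin of a new type, acceptable to everyone up to congestion $r$, and find the least feasible $r$.

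The next objectives lie between the total cost and the largest cost. They include each single prefix sum of the cost vector.

**Corollary 2.** *Let weights $w_1\ge\dots\ge w_n\ge0$ with $w_1>0$ be given. Theorems 3.5 and 4.3 also hold for the objective $\sum_\ell w_\ell C[\ell]$, with an extra factor $(n/\varepsilon)^{O(1/\varepsilon)}$ in the time.*

**Proof:** We use thresholds as in [8]. Put $w_{n+1}=0$ and $P_\ell(C)=C[1]+\dots+C[\ell]$. The objective equals $\sum_\ell(w_\ell-w_{\ell+1})P_\ell(C)$. For any $\theta_\ell\ge0$,
$$P_\ell(C)\le\ell\theta_\ell+\sum_i(C[i]-\theta_\ell)^+,\tag{7}$$
with equality at $\theta_\ell=C[\ell]$. Given thresholds $\theta_\ell$, replace every finite entry $c$ by
$$\sum_\ell(w_\ell-w_{\ell+1})\big(\ell\theta_\ell/n+(c-\theta_\ell)^+\big).$$
This preserves monotonicity and types, and does not increase the number of distinct values. The new total cost of any allocation is at least its objective value.

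Let $O$ be the optimal cost vector. Let $\ell'$ be the largest number of the form $\lceil(1+\varepsilon)^h\rceil$ that is at most $\ell$, so that $\ell\le(1+\varepsilon)\ell'$. Let $\theta_\ell$ be the least number of the form $O[1](1+\varepsilon)^{-h}$ that is at least $\max\{O[\ell'],\varepsilon O[1]/n\}$. In both definitions $h$ is a nonnegative integer. For $C=O$, the right side of (7) is at most
$$(1+\varepsilon)^2P_{\ell'}(O)+2\varepsilon O[1]\le(1+5\varepsilon)P_\ell(O).$$
Given the entry $O[1]$, these thresholds are described by a monotone sequence whose length and range are both $O(\log(n/\varepsilon)/\varepsilon)$. Try every entry and all $(n/\varepsilon)^{O(1/\varepsilon)}$ such sequences, and keep the best allocation. ■

## 5. SYMMETRIC BINS: COMPUTATIONAL COMPLEXITY

We now show that exact solutions are hard to find, even when the costs take only the values $0$, $1$ and some $Z>1$. Each player is then described by a *soft limit* and a *hard limit*. He pays $0$ up to the soft limit, $1$ beyond it up to the hard limit, and $Z$ beyond that.

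**Theorem 5.1.** *Given such an instance with symmetric bins and an integer $U$, it is $\mathcal{NP}$-hard to decide whether some allocation has nobody paying $Z$ and at most $U$ players paying $1$.*

**Proof:** Call such an allocation *good*. We reduce from Exact Cover by 3-Sets [11]. We are given $m$ triples on the ground set $[3r]$, and ask whether $r$ of them partition it. Let $\deg(\rho)\ge1$ be the number of triples containing the element $\rho$.

*Step 1: sums of consecutive bits.* Let $\Lambda=(3r+1)m$ and $k=\Lambda+m$. Arrange the indices $p\in[\Lambda]$ in rows, writing $p=\rho m+i$ with $0\le\rho\le3r$ and $i\in[m]$. Put $a_p=1$ if $\rho\ge1$ and triple $i$ contains $\rho$, and $a_p=0$ otherwise. Put $t_0=r$, put $t_\rho=r+\deg(\rho)-2$ for $\rho\ge1$, and let $t=\sum_\rho t_\rho$.

For $b\in\{0,1\}^\Lambda$, extended by zeros, define
$$s_j=b_{j-m+1}+\dots+b_j,\qquad 0\le j<k.$$
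Let $A_j\subseteq\{0,\dots,m\}$ be the set of values $s$ satisfying both of these conditions:

- if $m\le j\le\Lambda$, then $s\equiv r+a_{j-m+1}+\dots+a_j\pmod2$;
- if $j=(\rho+1)m$ with $0\le\rho\le3r$, then $s=t_\rho$.

Suppose $s_j\in A_j$ for all $j$. Row $0$ of $b$ then selects $r$ triples. Subtracting consecutive parity conditions shows that $b\oplus a$ has period $m$. So row $\rho$ is row $0$ with the triples containing $\rho$ flipped. If $\nu$ selected triples contain $\rho$, this row has sum $r+\deg(\rho)-2\nu$, which forces $\nu=1$. Thus row $0$ is an exact cover. Conversely, an exact cover gives such a $b$ by the same flips, and $\sum_pb_p=t$.

Put $h_j(s)=s+1$ if $s\in A_j$, and $h_j(s)=s$ otherwise. Each $h_j$ is nondecreasing, with values in $\{0,\dots,m+1\}$. Since $\sum_js_j=m\sum_pb_p$, an exact cover exists if and only if some $b$ satisfies
$$\sum_pb_p\le t\qquad\text{and}\qquad\sum_jh_j(s_j)\ge mt+k.\tag{8}$$
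Both inequalities are then equalities.

*Step 2: the game.* There are $k$ bins, numbered from $0$. Put
$$R=m+2,\qquad E=kR,\qquad M=(\Lambda+1)E+1,\qquad N_j=R(M+j),\qquad U=tM.$$
For $0\le j<k$, *tier* $j$ consists of exactly $N_j$ players:

- for each $s\in\{0,\dots,m\}$, a *rung* of $M$ players with both limits equal to $N_j+h_j(s)$;
- if $p=j+1\le\Lambda$, *group* $p$, which has $M$ players with soft limit $N_p-1$ and hard limit $N_{p+m}-1$;
- as many further players as needed, with both limits equal to $N_{j+1}-1$.

All soft limits in tier $j$ lie in $[N_j,N_{j+1}-1]$. Finally, there are $mt+k$ players who always pay $0$. With $Q_j=N_0+\dots+N_{j-1}$, the number of players is $n=Q_k+mt+k$, which is polynomial.

*Step 3: from (8) to a good allocation.* Give each player of a group with $b_p=1$ his hard limit as his cap. Give the other players in the tiers their soft limits, and give the rest the cap $n$. Let bin $j$ have size $n_j=N_j+h_j(s_j)$. These sizes increase with $j$ and sum to $n$. Fill the bins in order, taking the players by increasing cap.

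Count the players with cap below $n_j$. The earlier tiers contribute at most $Q_j-s_jM$, because the groups with $j-m<p\le j$ and $b_p=1$ have caps at least $n_j$. Tier $j$ contributes only rungs $s<s_j$, hence at most $s_jM$ players. Nobody else contributes.

So there are at most $Q_j$ such players, and they all lie in earlier bins. No cap is exceeded, and the allocation is good.

*Step 4: from a good allocation to (8).* Sort the bin sizes as $n_0\le\dots\le n_{k-1}$. For every integer $j$, let $X_j$ be the number of players in groups $p\le j$ who pay $1$. The $X_j$ take at most $\Lambda+1$ values, and $M>(\Lambda+1)E$. So some $\theta\in\{0,\dots,M-1\}$ satisfies $(X_j+\theta)\bmod M<M-E$ for all $j$. Define
$$b_p=\Big\lfloor\frac{X_p+\theta}M\Big\rfloor-\Big\lfloor\frac{X_{p-1}+\theta}M\Big\rfloor\in\{0,1\}.$$
Telescoping gives $\sum_pb_p\le t$ and, by the choice of $\theta$,
$$X_j-X_{j-m}<(s_j+1)M-E.\tag{9}$$

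We claim that $n_j\le N_j+h_j(s_j)$ for all $j$. Otherwise take the first $j$ where this fails. The bins before $j$ hold at most $Q_j+E$ players.

These bins contain every player whose congestion is below $n_j$. This includes the rungs $0,\dots,s_j$ of tier $j$. It also includes all players of the earlier tiers, except possibly those of the groups $j-m<p\le j$ who pay $1$. By (9), that makes at least
$$(s_j+1)M+Q_j-(X_j-X_{j-m})>Q_j+E$$
players, a contradiction. Summing the claim over $j$ gives the second inequality of (8). ■

**Corollary 3.** *With symmetric bins and three cost values, computing $OPT$ is strongly $\mathcal{NP}$-hard. There is no fully polynomial approximation scheme unless $\mathcal P=\mathcal{NP}$.*

**Proof:** Take $Z=U+1$. A good allocation exists if and only if $OPT\le U$, and all costs are polynomially bounded integers. ■

**Corollary 4.** *With symmetric bins and costs in $\{0,1,2\}$, finding a fair allocation is $\mathcal{NP}$-hard. For every constant $\alpha\ge1$ it is $\mathcal{NP}$-hard, again with three cost values, to find an allocation whose cost vector is coordinate-wise at most $\alpha$ times the fair one.*

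**Proof:** If a good allocation exists, every fair allocation is good. If moreover $Z>\alpha$, then every allocation within a factor $\alpha$ of a fair one in each coordinate is good too. ■

**Remark: Two Cost Values.** With only two values, the social optimum and the fair allocation both minimize the number of players paying the larger one. If such a player has a larger limit than someone paying the smaller value, we can swap them without loss. So it suffices to remove the limits of the $r$ players with the smallest limits, for $r=0,1,\dots,n$, and run the greedy feasibility test of [7]. Thus three values is exactly where hardness begins.

## 6. CONCLUSIONS

With symmetric bins, the social optimum is strongly $\mathcal{NP}$-hard and has a polynomial time approximation scheme. Ties in the cost matrix, which the fairness algorithm of [7] excludes, make the fair allocation $\mathcal{NP}$-hard. For any fixed number of types of bins, the minmax cost remains easy and the social optimum has a quasi-polynomial time approximation scheme.

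We have not obtained a polynomial time scheme for two or more types with arbitrary costs. Also, the exponent in Theorem 3.5 grows exponentially in $1/\varepsilon$, and it is open whether time $f(\varepsilon)\,n^{O(1)}$ is possible.

## 7. REFERENCES

[1] M. Alimi, T. Mömke, A. Popa, and M. Ruderer. NP-hardness and a PTAS for maximum interval multicover, with applications to dense subgraphs. arXiv:2611.04889, 2026.

[2] A. Antoniadis, R. Hoeksma, J. Meißner, J. Verschae, and A. Wiese. A QPTAS for the general scheduling problem with identical release dates. In *Proc. of ICALP 2017*.

[3] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 45(5):753–782, 1998.

[4] K. J. Arrow and G. Debreu. Existence of an equilibrium for a competitive economy. *Econometrica*, 22(3):265–290, 1954.

[5] N. Bansal and K. Pruhs. The geometry of scheduling. *SIAM J. Comput.*, 43(5):1684–1698, 2014.

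[6] L. Blumrosen and S. Dobzinski. Welfare maximization in congestion games. In *Proc. of EC 2006*.

[7] D. Chakrabarty, A. Mehta, V. Nagarajan, and V. Vazirani. Fairness and optimality in congestion games. In *Proc. of EC 2005*.

[8] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In *Proc. of STOC 2019*.

[9] A. Constantinescu, P. Lenzner, R. Reiffenhäuser, D. Schmand, and G. Varricchio. Solving Woeginger's hiking problem: Wonderful partitions in anonymous hedonic games. In *Proc. of ICALP 2024*.

[10] A. Darmann, E. Elkind, S. Kurz, J. Lang, J. Schauer, and G. Woeginger. Group activity selection problem. arXiv:1401.8151, 2014.

[11] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[12] S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Math. J.*, 8(3):457–459, 1941.

[13] P. Li, X. Tu, Z. Zhang, and Y. Cao. Partial interval multicover: Approximation and complexity. *Theoretical Computer Science*, 1075:115958, 2026.

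[14] C. A. Meyers and A. S. Schulz. The complexity of welfare maximization in congestion games. *Networks*, 59(2):252–260, 2012.

[15] I. Milchtaich. Congestion games with player-specific payoff functions. *Games and Economic Behavior*, 13:111–124, 1996.

[16] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*, Chapter 41. Springer, 2003.
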